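# Variance-Reduced Langevin Dynamics with a Frozen Minibatch Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for stochastic gradient Langevin methods average over the choice of minibatches. That average is not taken when the minibatch sequence is generated once and reused, or when many chains share one data stream. In this paper, we ask what SAGA-LD and SVRG-LD sample from once the sequence is frozen. With $N$ data points and step size $h\lesssim 1/N$, we show that the Wasserstein error for a typical sequence is $O(h+Nh^{3/2})$, without convexity. Earlier analyses give $O(\sqrt N h)$ under strong convexity. The new term is sharp: SAGA-LD incurs it on every data set whose log-likelihood is not affine. The error is governed by the conditional mean of the gradient noise given the current iterate, which can be much smaller than the noise itself. Building on this, we give a variant of SVRG-LD with $p$ snapshots whose error is $O(h+\sqrt h\,(Nh)^p)$. For any fixed $\delta>0$ and sufficiently smooth models, it reaches accuracy $\varepsilon$ along a frozen sequence with $O((N+1/\varepsilon)^{1+\delta})$ gradient evaluations.

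## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [2] has two sources of randomness. Gaussian noise is injected so that the iterates explore the posterior, and minibatches are drawn at random so that each step is cheap. Dubey et al. [1] reduced the effect of the second source by reusing old gradients. Their algorithms, SAGA-LD and SVRG-LD, have since been analyzed in Wasserstein distance [3, 4], in relative entropy [5], with underdamped dynamics [6], and as ergodic processes [7].

These results are stated for the law obtained by averaging over both sources. The experiments in [1], however, generate one minibatch sequence in advance and feed it to the competing samplers. A sequence is likewise shared when many chains run side by side on one data loader. Adding chains then averages out the Gaussian noise, while any error caused by the sequence remains. This suggests a question: *how close to the posterior is the law of the sampler given its minibatch sequence?* Following the usage for random environments, we call this the *quenched* law.

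To our knowledge, the accuracy of this law has not been determined. Conditioning on the minibatches is an intermediate step in the analysis of SGLD in [8], and [9] treats SGLD as a Markov chain in a random environment. The design of correlated noise for parallel chains is studied in [10]. The closest result is the coupling bound of [3], which also applies to the quenched law but turns out not to be sharp for it.

Our starting point is that the Langevin diffusion is reversible. Seen from the current iterate, a gradient stored $s$ time units ago looks like one that will be evaluated $s$ time units from now. It differs from the current gradient by about $\sqrt s$, but the conditional mean of the difference is only about $s$. We show that, up to the usual discretization error, the quenched law depends only on this conditional mean.

**Main Contributions:** We bound the quenched error of SAGA-LD and SVRG-LD in Wasserstein distance and in relative entropy, for nonconvex potentials. We prove a lower bound that matches the new term on individual data sets. We also introduce an extrapolated SVRG-LD that cancels the conditional mean to any fixed order. At accuracy $\varepsilon=1/N$, and up to logarithms, the gradient count falls from the $N^{3/2}$ implied by [3] to $N^{4/3}$ for the original algorithms, and to $N^{1+1/(2p+1)}$ for the new one.

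## 2 Preliminaries

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, where

$$U=f_0+F,\qquad F=\frac1N\sum_{i=1}^N f_i,\qquad g_i=\nabla f_i .$$

Here $f_0$ is the negative log prior, and $f_i$ is $N$ times the negative log-likelihood of the $i$th observation. The diffusion $dS=-\nabla U(S)\,ds+\sqrt2\,dB$ is reversible with respect to $\pi$. We write $\mathcal L$ for its generator and $P_s$ for its semigroup. Both act on vector fields coordinate by coordinate.

All the samplers below have the form

$$\theta_{t+1}=\theta_t-hG_t+\sqrt{2h}\,\xi_t,\qquad G_t=\nabla U(\theta_t)+\zeta_t, \tag{1}$$

where $\theta_0,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. Our $h$ is half the step size of [1]. We use minibatches of size one. The indices $I=(I_0,I_1,\dots)$ are uniform on $\{1,\dots,N\}$, independent of each other and of the Gaussian vectors. The quenched law is

$$\mu_t=\operatorname{Law}(\theta_t\mid I).$$

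We study $\mathbb E\,W_2^2(\mu_t,\pi)$ and $\mathbb E\,\mathrm{KL}(\mu_t\|\pi)$. By Markov's inequality, these control the error for most sequences. By convexity, they also bound the error of the averaged law.

Freezing the sequence is costly for SGLD. Take $f_0=0$ and $f_i(\theta)=(\theta-x_i)^2/2$, with data of mean zero and variance $\sigma^2$. The mean of $\mu_t$ follows the recursion $y_{t+1}=(1-h)y_t+hx_{I_t}$. Hence $\liminf_t\mathbb E\,W_2^2(\mu_t,\pi)\ge h\sigma^2/(2-h)$. The quenched error is thus at least of order $\sqrt h$, whereas the averaged law has error of order $h$ [8].

For comparison, we recall the result of [3] in our normalization (see also [6, Table 2]). Our proofs do not use it.

**Theorem 1.** *[3] Suppose that $U$ is strongly convex with Lipschitz Hessian and that the $g_i$ are uniformly Lipschitz. For a suitable constant minibatch size and sufficiently small $Nh$, SAGA-LD satisfies*

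$$\limsup_{t\to\infty}W_2(\operatorname{Law}(\theta_t),\pi)\le C\sqrt N\,h,$$

*with $C$ independent of $(N,h)$.*

A similar bound is given there for SVRG-LD. The proof couples the sampler to a stationary diffusion that is independent of $I$, so it also bounds the quenched error. It gives a cost of $N+\sqrt N/\varepsilon$ gradient evaluations, up to logarithms.

## 3 Variance Reduction along a Frozen Sequence

Both algorithms in this section predict $g_i(\theta_t)$ from gradients at earlier iterates, with ages $a_k$ and weights $w_k$ summing to one. The prediction error and the resulting gradient noise are

$$\Delta_t^i=g_i(\theta_t)-\sum_{k=1}^p w_k\,g_i(\theta_{t-a_k}),\qquad \zeta_t=\Delta_t^{I_t}-\frac1N\sum_{i=1}^N\Delta_t^i. \tag{2}$$

We set $\theta_s=\theta_0$ for $s<0$. The ages are determined by $t$, $i$ and $I_0,\dots,I_{t-1}$, so $\zeta_t$ has mean zero given the past.

### 3.1 SAGA-LD

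SAGA-LD [1] stores, for each $i$, the gradient computed when $i$ was last drawn. The table is initialized at $\theta_0$. This is Equation (2) with $p=1$, $w_1=1$ and age

$$a_1=A_t^i=\min\big(\{a\ge1:I_{t-a}=i\}\cup\{t\}\big).$$

A typical age is $N$ steps, and we write $\tau=Nh$ for the corresponding diffusion time.

### 3.2 SVRG-LD with $p$ snapshots

SVRG-LD [1] takes a snapshot of the iterate and its full gradient every $m$ steps. We propose keeping the last $p$ snapshots and extrapolating in time with Lagrange weights, as linear multistep integrators do. The case $p=1$ is the original algorithm. Here we write $\tau=mh$.

**Algorithm 1:** SVRG-LD($p$)

1. **Input:** $\theta_0$, step size $h$, epoch length $m$, order $p$.
2. **For** $t=0,\dots,T-1$:
   - Let $j=t\bmod m$. If $j=0$, store $\theta_t$ and $\nabla F(\theta_t)$.
   - For $k=1,\dots,p$, let $a_k=j+(k-1)m$ and $w_k=\prod_{l\ne k}a_l/(a_l-a_k)$.
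   - Let $G_t=\nabla f_0(\theta_t)+g_{I_t}(\theta_t)-\sum_k w_k\big(g_{I_t}(\theta_{t-a_k})-\nabla F(\theta_{t-a_k})\big)$.
   - Update $\theta_t$ by Equation (1).
3. **Output:** $\theta_T$.

The weights are bounded in terms of $p$. The algorithm needs $O(pd)$ memory, $p+1$ component gradients per step, and one full gradient per epoch.

Extrapolation is of no use for reducing variance, since past increments of a Brownian path do not predict the next one. Its purpose is to shrink the function

$$\bar\Delta_t^i=g_i-\sum_{k=1}^p w_kP_{a_kh}\,g_i . \tag{3}$$

By reversibility, $\bar\Delta_t^i(x)$ would be the mean of $\Delta_t^i$ given $\theta_t=x$ if the iterates followed the stationary diffusion. The map $s\mapsto P_sg_i$ is smooth even though the path is rough. As a result, $\bar\Delta_t^i$ is of order $\tau^p$, while $\Delta_t^i$ is of order $\sqrt\tau$.

## 4 Analysis

We make two assumptions, with $p=1$ in the case of SAGA-LD.

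**[A1]** The functions $f_0,\dots,f_N$ are $C^{2p+1}$, and their derivatives of orders $2,\dots,2p+1$ are bounded by $L$.

**[A2]** There are $\lambda>0$ and $\lambda_0\ge0$ such that $\langle\theta,\nabla U(\theta)\rangle\ge\lambda|\theta|^2-\lambda_0$ for all $\theta$.

Neither convexity nor a bound on the gradients is required. The assumptions imply a log-Sobolev inequality [16]: for some $\alpha>0$, every law $\nu$ satisfies $\mathrm{KL}(\nu\|\pi)\le\frac1{2\alpha}\int|\nabla\log\frac{d\nu}{d\pi}|^2d\nu$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(d,p,L,\lambda,\lambda_0,\alpha)$. In particular, they do not depend on $(N,m,h,T)$.

**Theorem 2.** *Assume [A1], [A2] and $h\le c$, and let $\eta=h^2+h\min\{1,Nh\}^2$. For every $T$, the quenched law of SAGA-LD satisfies*

$$\mathbb E\,W_2^2(\mu_T,\pi)\le C\big(e^{-\alpha Th/2}+\eta\big),\qquad \mathbb E\,\mathrm{KL}(\mu_T\|\pi)\le C\big(e^{-\alpha Th/2}+\eta\log\tfrac1h\big). \tag{4}$$

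**Theorem 3.** *Assume [A1], [A2] and $h\le c$. For every $T$, the quenched law of SVRG-LD($p$) satisfies (4) with $\eta=h^2+h\min\{1,mh\}^{2p}$.*

The next result shows that the second term of $\eta$ cannot be improved. Let $d_{\rm BL}(\mu,\pi)$ be the supremum of $|\mu(\phi)-\pi(\phi)|$ over 1-Lipschitz $\phi$ with $|\phi|\le1$. It is at most $W_2(\mu,\pi)$ and at most $\sqrt{2\,\mathrm{KL}(\mu\|\pi)}$.

**Theorem 4.** *Assume [A1], [A2] and $N,m\ge2$. Let $\psi\in C_c^\infty(\mathbb R^d)$ and $\beta_i=\pi(\nabla\psi\cdot\mathcal L^pg_i)$, and let $\bar\beta$ be the mean of the $\beta_i$. Suppose that, for some $v>0$,*

$$\frac1N\sum_i\beta_i^2\ge v\ \ \text{for SAGA-LD},\qquad \frac1N\sum_i(\beta_i-\bar\beta)^2\ge v\ \ \text{for SVRG-LD}(p).$$

*Then, with constants that also depend on $(\psi,v)$, whenever $\tau\le c$,*

$$\limsup_{t\to\infty}\mathbb E\,d_{\rm BL}(\mu_t,\pi)\ge c\sqrt h\,\tau^p-Ch. \tag{5}$$

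*For SAGA-LD, a suitable pair $(\psi,v)$ exists whenever $F$ is not affine, and it can be chosen from $f_0$ and $F$ alone. For SVRG-LD($p$), one exists whenever some $f_i-f_j$ is not affine.*

Thus the long-run quenched error of SAGA-LD has exact order $Nh^{3/2}$ throughout the range $N^{-2}\ll h\ll N^{-1}$, however $F$ is divided among the data points. This error is caused by freezing the sequence, since the averaged law has error $O(h)$ (see the end of Appendix A).

To obtain gradient counts, take $m=N$, $h=c\min\{\varepsilon,(\varepsilon/N^p)^{2/(2p+1)}\}$ and $T=\lceil Ch^{-1}\log(1/\varepsilon)\rceil$.

**Corollary 5.** *For $\varepsilon\le1/2$, SAGA-LD (with $p=1$) and SVRG-LD($p$) achieve $\mathbb E\,W_2^2(\mu_T,\pi)\le\varepsilon^2$ using*

$$O\Big(N+\big(\varepsilon^{-1}+(N^p/\varepsilon)^{2/(2p+1)}\big)\log\tfrac1\varepsilon\Big)$$

*gradient evaluations.*

For $p=1$, the count is $N+(N/\varepsilon)^{2/3}+1/\varepsilon$ up to a logarithm. This improves on $N+\sqrt N/\varepsilon$ for $\varepsilon\ll N^{-1/2}$, which is the whole range in which the earlier bound is larger than order $N$. For general $p$, the count is at most $(N+1/\varepsilon)^{1+1/(2p+1)}$ up to a logarithm.

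## 5 Applications

We describe two consequences of the bounds. We report no numerical experiments.

### 5.1 Parallel chains

Run $K$ chains on one minibatch sequence, with independent starting points and Gaussian noise. Given $I$, their outputs are independent draws from $\mu_T$. By convexity,

$$\mathrm{KL}\big(\operatorname{Law}(\theta_T^1,\dots,\theta_T^K)\,\|\,\pi^{\otimes K}\big)\le K\,\mathbb E\,\mathrm{KL}(\mu_T\|\pi).$$

After burn-in, one data stream therefore yields $K$ nearly independent posterior samples whenever $K\eta\log(1/h)$ is small. For SGLD in the example of Section 2, the long-run mean square error of the ensemble mean is at least $h\sigma^2/2$, however many chains are used.

### 5.2 Regression

Consider Bayesian linear regression with bounded covariates and a well-conditioned design. Center the parameter at the posterior mode and scale it by $\sqrt N$, so that the posterior has width of order one. Then [A1] and [A2] hold for every $p$, uniformly in $N$.

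Spending $k\ge1$ passes through the data per unit of diffusion time means $h=1/(Nk)$. Table 1 gives the resulting bounds.

| Result | Long-run quenched error | Gradients for $\varepsilon=1/N$, up to logarithms |
|---|---|---|
| Theorem 1 [3] | $N^{-1/2}k^{-1}$ | $N^{3/2}$ |
| SAGA-LD, SVRG-LD | $N^{-1/2}k^{-3/2}+(Nk)^{-1}$ | $N^{4/3}$ |
| SVRG-LD($p$) | $N^{-1/2}k^{-p-1/2}+(Nk)^{-1}$ | $N^{1+1/(2p+1)}$ |

Table 1: Wasserstein error, in units of the posterior width.

## 6 Discussion and Future Work

Once the minibatch sequence is frozen, SAGA-LD and SVRG-LD have an error of order $Nh^{3/2}$ that is absent from the averaged law. Its source is the part of the gradient noise that can be predicted from the current iterate. Extrapolating from several snapshots cancels this part to any fixed order.

We have not optimized the dependence on $d$, $\alpha$ or $p$. We do not know whether the logarithm in the entropy bound is necessary, and our lower bound covers only small $\tau$. It would also be interesting to let $p$ grow with $N$ for analytic models, and to treat underdamped dynamics.

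# Appendix

We prove Theorem 3 first, because its ages are deterministic, and then Theorems 2 and 4. Three supporting lemmas are proved in Appendix D.

Several ingredients have precedents. Conditioning a single Euler increment on its endpoint is used in [11, 8]. Replacing a process by a Markov process with the same marginals goes back to [15]. Lemma 2 adapts the auxiliary-process method of [12]. The absorption of centered noise by Gaussian noise, our Lemma 3, is known in several forms [13, 14].

We write $\operatorname{avg}_i=\frac1N\sum_i$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We let $A$ be the largest age in Equation (2). For both algorithms, $\mathbb E(Ah)^j\le C_j\tau^j$ for every $j$.

## A Proof of Theorem 3

**Step 1: a first bound.** Realize the $\xi_t$ as normalized increments of a Brownian motion $B$ independent of $(\theta_0,I)$. Let $\mathcal F_s$ be generated by $\theta_0$, by $B$ up to time $s$, and by the $I_t$ with $(t+\frac12)h\le s$.

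By Lemma 1, Lemma 2 applies to $X_t=\theta_t$ with $r_t=-h\zeta_t$ and $\eta=h\min\{1,\tau\}$. If $\tau$ exceeds a constant, this already proves the theorem. We therefore assume that $\tau$ is small, and in particular that $p\tau\le1$.

Let $J$ be a deterministic set of at most $p+1$ nonnegative integer times in $[t-1/h,t]$, containing $t$. Let $K_J(I)$ be the relative entropy of $\operatorname{Law}((\theta_j)_{j\in J}\mid I)$ with respect to the law of $(S_{jh})_{j\in J}$ for the stationary diffusion. Lemma 2 gives

$$\mathbb E\,K_J\le C\big(e^{-\alpha th/2}+h\tau\log\tfrac1h\big). \tag{6}$$

**Step 2: the conditional mean of the noise.** Let $th>1$, so that all $p$ snapshots exist. By [A1], $|\mathcal L^pg_i(x)|\le C(1+|x|^p)$. By [A2], the same bound holds for $P_s\mathcal L^pg_i$, uniformly in $s$. By Dynkin's formula, this function is the $p$th derivative of $s\mapsto P_sg_i$. The remainder formula for Lagrange interpolation and Lemma 1 then give

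$$|\bar\Delta_t^i(x)|\le C(Ah)^p(1+|x|^p),\qquad \operatorname{avg}_i\mathbb E|\bar\Delta_t^i(\theta_t)|^2\le C\tau^{2p}. \tag{7}$$

We next bound the discrepancy

$$E_t^i=\mathbb E[\Delta_t^i\mid\theta_t,I]-\bar\Delta_t^i(\theta_t).$$

Given $S_{th}=x$, the past of the stationary diffusion is distributed as the diffusion $S^x$ started at $x$. The vector

$$Z=g_i(x)-\sum_kw_k\,g_i(S^x_{a_kh})$$

has mean $\bar\Delta_t^i(x)$. Since $Ah\le1$, Grönwall's inequality shows that $Z$ is a $C\sqrt{Ah}$-Lipschitz function of the driving Brownian path in the Cameron–Martin norm. By Gaussian concentration, each one-dimensional projection of $Z$ is sub-Gaussian with variance proxy $CAh$.

Now replace the law of $(S^x_{a_kh})_k$ by any law at relative entropy $\kappa$ from it. By the Donsker–Varadhan inequality, the mean of $Z$ moves by at most $C\sqrt{Ah\,\kappa}$. Apply this to the law of $(\theta_{t-a_k})_k$ given $\theta_t=x$ and $I$, and integrate over $x$. The chain rule for relative entropy gives, for every sequence $I$,

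$$\mathbb E\big[|E_t^i|^2\,\big|\,I\big]\le CAh\,K_J(I),\qquad J=\{t,t-a_1,\dots,t-a_p\}. \tag{8}$$

Together with (6), this yields $\mathbb E|E_t^i|^2\le C(e^{-\alpha th/2}+h\tau^2\log\frac1h)$. If $\tau^2\log\frac1h\le1$, the last term is at most $h$. Otherwise $h\le e^{-1/\tau^2}$, and the term is at most $C\tau^{2p+1/2}$. In both cases,

$$\operatorname{avg}_i\mathbb E|E_t^i|^2\le C\big(e^{-\alpha th/2}+h+\tau^{2p+1/2}\big). \tag{9}$$

Let $u_t(x)=\mathbb E[\zeta_t\mid\theta_t=x,I]$. It depends on $I$ only through $I_0,\dots,I_t$, and its average over $I_t$ is zero. Centering does not increase a second moment, so (2), (7) and (9) give

$$\mathbb E|u_t(\theta_t)|^2\le C\big(e^{-\alpha th/2}+h+\tau^{2p}\big). \tag{10}$$

For $th\le1$, the same bound follows directly from Lemma 1.

**Step 3: a Markov chain with the same quenched laws.** Given $I$ and $\theta_t=x$, the next iterate has the law of

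$$x-h\nabla U(x)-hu_t(x)+\sqrt h\,(V+Z_1)+\sqrt h\,Z_2 .$$

Here $V,Z_1,Z_2$ are independent, $Z_1$ and $Z_2$ are standard Gaussian, and $V$ has the conditional law of $-\sqrt h(\zeta_t-u_t(x))$. In particular, $V$ is centered.

We build a chain $X_t$ with these transitions, using the same $I$, a new Brownian motion $B$ and a standard Gaussian $X_0$. Let

$$\tilde Z_t=\sqrt{2/h}\,(B_{(t+1/2)h}-B_{th}).$$

Using an independent uniform variable, draw $Z_t^*$ so that, given $I$ and the past, $(Z_t^*,\tilde Z_t)$ is an optimal coupling of $V+Z_1$ (at $x=X_t$) with a standard Gaussian. Such couplings can be chosen measurably. Set

$$X_{t+1}=X_t-h\nabla U(X_t)+\sqrt2\,(B_{(t+1)h}-B_{th})+r_t,\qquad r_t=-hu_t(X_t)+\sqrt h\,(Z_t^*-\tilde Z_t).$$

By induction, $\operatorname{Law}(X_t\mid I)=\mu_t$.

Take the filtration that reveals $I_t$ and the $t$th uniform variable at time $(t+\frac12)h$. Then $\mathbb E[r_t\mid\mathcal F_{th}]=0$, because $u_t$ averages to zero over $I_t$, and both $Z_t^*$ and $\tilde Z_t$ are conditionally centered. By Lemma 3, Lemma 1 and (10),

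$$\mathbb E|r_t|^2\le2h^2\,\mathbb E|u_t(\theta_t)|^2+Ch^3\,\mathbb E|\zeta_t|^4\le Ch\big(h^2+h\tau^{2p}+he^{-\alpha th/2}\big).$$

A second application of Lemma 2, now with $\eta=h^2+h\tau^{2p}$, proves the theorem. $\square$

If Step 3 is carried out without conditioning on $I$, then $u_t=0$. For both algorithms, this gives the bound $W_2(\operatorname{Law}(\theta_T),\pi)\le C(e^{-\alpha Th/4}+h)$ mentioned in Section 4.

## B Proof of Theorem 2

Steps 1 and 3 and Equation (7) hold for SAGA-LD with $p=1$. Only (9) needs a new argument, because the ages now depend on $I$, whereas (6) concerns deterministic times.

Let $\bar a=\lceil6N\log(1/\tau)\rceil$. For small $\tau$ we have $\bar ah\le1$, so $th>1$ implies $t>\bar a$. For each $a\le\bar a$, at most one table entry has age $a$, namely entry $I_{t-a}$. Inequality (8) holds separately for each sequence $I$. Therefore

$$\operatorname{avg}_i\mathbb E\big[|E_t^i|^2\,\mathbf 1\{A_t^i\le\bar a\}\big]\le\frac CN\sum_{a=1}^{\bar a}ah\;\mathbb E\,K_{\{t-a,t\}}\le C\tau\log^2\tfrac1\tau\,\big(e^{-\alpha th/2}+h\tau\log\tfrac1h\big).$$

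Since $h\le\tau$, the right side is at most $C(e^{-\alpha th/2}+\tau^{5/2})$.

For the older entries, we have $\mathbb P(A_t^i>\bar a)\le(1-1/N)^{\bar a}\le\tau^6$. At any age, $|\bar\Delta_t^i(x)|\le L\sup_s\mathbb E|S_s^x-x|\le C(1+|x|)$. Lemma 1 then gives $\operatorname{avg}_i\mathbb E|E_t^i|^4\le C$. By Cauchy–Schwarz, these entries contribute at most $C\tau^3$. This proves (9), and hence the theorem. $\square$

## C Proof of Theorem 4

We exhibit a martingale that must be small if the quenched laws are close to $\pi$, and then bound it from below.

**Step 1: a martingale identity.** Averaging (1) over $\xi_t$ and expanding $\psi$ gives

$$\mu_{t+1}(\psi)-\mu_t(\psi)=h\,\mu_t(\mathcal L\psi)-hy_t+R_t,\qquad y_t=\mathbb E[\nabla\psi(\theta_t)\cdot\zeta_t\mid I],$$

where $\mathbb E|R_t|\le Ch^2(1+\mathbb E|G_t|^2)\le Ch^2$.

Let $n=\lceil1/h\rceil$. All sums over $t$ below run over $T\le t<T+n$. The functions $\psi$ and $\mathcal L\psi$ are bounded and Lipschitz, and $\pi(\mathcal L\psi)=0$. Summing the identity gives

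$$\mathbb E\Big|h\sum_ty_t\Big|\le C\max_{T\le t\le T+n}\mathbb E\,d_{\rm BL}(\mu_t,\pi)+Ch. \tag{11}$$

**Step 2: the leading term.** Define

$$\gamma_t^i=\frac1{p!}\prod_k(-a_kh),\qquad \bar y_t=\gamma_t^{I_t}\beta_{I_t}-\operatorname{avg}_i\gamma_t^i\beta_i .$$

Both $y_t$ and $\bar y_t$ are martingale differences for the filtration of $I$. To compare them, write

$$\mathbb E[\nabla\psi(\theta_t)\cdot\Delta_t^i\mid I]-\gamma_t^i\beta_i=\mathbb E[\nabla\psi(\theta_t)\cdot E_t^i\mid I]+(\mu_t-\pi)(\nabla\psi\cdot\bar\Delta_t^i)+\big(\pi(\nabla\psi\cdot\bar\Delta_t^i)-\gamma_t^i\beta_i\big).$$

We bound the mean square of each term, averaged over $i$, for all sufficiently large $t$.

- The first is at most $C(h+\tau^{2p+1/2})$, by (9).
- By (7) and the compact support of $\psi$, the second is at most $C\,\mathbb E[(Ah)^{2p}\|\mu_t-\pi\|_{\rm TV}^2]$. Cauchy–Schwarz, Pinsker's inequality and (6) bound this by $C\tau^{2p+1/2}$.
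- For the third, the Lagrange remainder formula and the symmetry of $P_s$ give $\pi(\nabla\psi\cdot\bar\Delta_t^i)=\gamma_t^i\,\pi(P_s\nabla\psi\cdot\mathcal L^pg_i)$ for some $s\in[0,Ah]$. Since $\|P_s\nabla\psi-\nabla\psi\|_{L^2(\pi)}\le Cs$, the mean square is at most $C\tau^{2p+2}$.

By orthogonality of martingale differences, for large $T$,

$$\mathbb E\Big|h\sum_t(y_t-\bar y_t)\Big|\le C\big(h+\sqrt h\,\tau^{p+1/4}\big). \tag{12}$$

**Step 3: the size of the leading term.** For SVRG-LD($p$), $\gamma_t^i$ does not depend on $i$. It has absolute value at least $(\tau/2)^p/p!$ whenever $t\bmod m\ge m/2$. So $\mathbb E\bar y_t^2\ge c\tau^{2p}$ for at least a third of each epoch.

For SAGA-LD,

$$\mathbb E\bar y_t^2=\frac{h^2}{2N^2}\sum_{i\ne j}\mathbb E\big(A_t^i\beta_i-A_t^j\beta_j\big)^2 .$$

As $t\to\infty$, the ages converge in law, with their moments, to the waiting times for $i$ and $j$ in an independent uniform sequence. Given which of the two comes first and when, the remaining wait is geometric with variance $N(N-1)$. Each expectation in the sum therefore has limit at least $\frac12(\beta_i^2+\beta_j^2)N(N-1)$. Hence $\lim_t\mathbb E\bar y_t^2\ge\frac12h^2(N-1)^2v\ge\tau^2v/8$.

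In both cases, $M=h\sum_t\bar y_t$ satisfies $\mathbb EM^2\ge ch\tau^{2p}$ for large $T$. Burkholder's inequality gives $\mathbb EM^4\le Ch^2\tau^{4p}$. By Hölder's inequality,

$$\mathbb E|M|\ge\frac{(\mathbb EM^2)^{3/2}}{(\mathbb EM^4)^{1/2}}\ge c\sqrt h\,\tau^p .$$

Combining this with (11) and (12) proves (5) for small $\tau$.

**Step 4: existence of $\psi$.** Let $\omega\in C_c^\infty$ equal one near the origin.

For SAGA-LD, take $\psi=\omega(\cdot/R)F$. As $R\to\infty$, $\nabla^2\psi\to\nabla^2F$ pointwise and boundedly. Integration by parts gives

$$\bar\beta=-\pi(\nabla^2\psi:\nabla^2F)\longrightarrow-\pi\big(\|\nabla^2F\|_{\rm F}^2\big).$$

The limit is nonzero unless $F$ is affine, and we may take $v=\bar\beta^2$ for a large $R$.

For SVRG-LD($p$), take $f=f_i-f_j$ and $\psi=\omega(\cdot/R)f$. Then $\beta_i-\beta_j\to(-1)^p\|(-\mathcal L)^{p/2}\nabla f\|_{L^2(\pi)}^2$, which is nonzero unless $\nabla f$ is constant. $\square$

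## D Other Lemmas

**Lemma 1.** *Let $q=4p$ and $z_t=(\operatorname{avg}_i\mathbb E|\Delta_t^i|^q)^{1/q}$. For both algorithms, if $h\le c$, then for all $t$,*

$$\|\theta_t\|_q\le C,\qquad \|\zeta_t\|_q\le2z_t\le C\min\{1,\sqrt\tau\}.$$

*Proof.* The inequality $\|\zeta_t\|_q\le2z_t$ follows from (2). The weights are bounded and sum to one, so $|\Delta_t^i|\le C\sum_k|\theta_t-\theta_{t-a_k}|$.

Suppose that $\|\theta_s\|_q\le R$ for all $s\le t$, where $R\ge1$. Then $z_t\le CR$. For SAGA-LD, this uses the independence of $\{A_t^i=a\}$ and $\theta_{t-a}$. It follows that $\|\theta_{t+1}-\theta_t\|_q\le C(\sqrt h+hR)$.

Expand $|\cdot|^q$ around $\theta_t$. The terms linear in $\zeta_t$ and $\xi_t$ have mean zero, so [A2] gives

$$\mathbb E|\theta_{t+1}|^q\le(1-q\lambda h)R^q+ChR^{q-2}+Ch^2R^q .$$

This is at most $R^q$ when $R$ is a large constant and $h$ is small. By induction, $\|\theta_t\|_q$, $z_t$ and $\|G_t\|_q$ are bounded.

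It remains to show that $z_t\le C(\sqrt\tau+\tau)$. The Gaussian part of $\theta_t-\theta_{t-a_k}$ has $L^q$ norm at most $C\sqrt\tau$, since the ages are independent of the Gaussian vectors. For SVRG-LD($p$), the drift part has norm at most $C\tau$ by the triangle inequality. For SAGA-LD, Hölder's inequality with weights $e^{j/(2N)}$ gives

$$\Big(\sum_{j\le A_t^i}|G_{t-j}|\Big)^q\le CN^{q-1}\sum_{j=1}^te^{j/(2N)}\,|G_{t-j}|^q\,\mathbf 1\{A_t^i\ge j\}.$$

The event $\{A_t^i\ge j\}$ is independent of $G_{t-j}$ and has probability $(1-1/N)^{j-1}$. The right side thus has mean at most $CN^q$, and the drift part again has norm at most $C\tau$. $\square$

**Lemma 2.** *Let $B$ be a Brownian motion for a filtration $(\mathcal F_s)$, both unconditionally and given $I$. Let $X_0$ be standard Gaussian, $\mathcal F_0$-measurable and independent of $I$, and let*

$$X_{t+1}=X_t-h\nabla U(X_t)+\sqrt2\,(B_{(t+1)h}-B_{th})+r_t,\qquad h\le\tfrac12 .$$

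*Suppose that $r_t$ is $\mathcal F_{(t+1/2)h}$-measurable, that $\mathbb E[r_t\mid\mathcal F_{th}]=0$ and that $\mathbb E|X_t|^2\le C$. Suppose also that, for some $\eta\ge h^2$,*

$$\mathbb E|r_t|^2\le Ch\,\eta_t,\qquad \eta_t=\eta+he^{-\alpha th/2}.$$

*Then $\mathbb E\,W_2^2(\operatorname{Law}(X_T\mid I),\pi)\le C(e^{-\alpha Th/2}+\eta)$. Moreover, let $t_1<\dots<t_k$ be deterministic times with $k\le p+1$ and $(t_k-t_1)h\le1$, and let $S$ be the stationary diffusion. Then*

$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X_{t_1},\dots,X_{t_k}\mid I)\,\big\|\,\operatorname{Law}(S_{t_1h},\dots,S_{t_kh})\big)\le C\big(e^{-\alpha t_1h/2}+\eta\log\tfrac1h\big).$$

*Proof.* We construct a Langevin diffusion with a small extra drift that agrees with $X$ at the times $t_1,\dots,t_k$. We call these times *pins*.

*Local errors.* For $s\in[th,(t+1)h)$, set

$$\bar X_s=X_t-(s-th)\nabla U(X_t)+\sqrt2\,(B_s-B_{th}),\qquad e_s=\nabla U(\bar X_s)-\nabla U(X_t).$$

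By [A1] and Itô's formula, $\|e_s\|_2\le C\sqrt h$ and $\|\mathbb E[e_s\mid\mathcal F_{th}]\|_2\le Ch$. The total error of step $t$ is $\delta_t=r_t+\int_{th}^{(t+1)h}e_s\,ds$. It satisfies $\mathbb E|\delta_t|^2\le Ch\eta_t$ and $\|\mathbb E[\delta_t\mid\mathcal F_{th}]\|_2\le Ch^2$.

Let $n=\lceil1/h\rceil$. Split each $\delta_t$ into its conditional mean and a martingale difference. For deterministic coefficients $b_t$, this gives

$$\mathbb E\Big|\sum_{j-n\le t<j}b_t\delta_t\Big|^2\le C(h\eta_j+nh^4)\sum_tb_t^2\le Ch\eta_j\sum_tb_t^2. \tag{13}$$

*Spreading the errors over time.* Define an adapted process $\rho_s$ as the sum of one contribution from each step $t$:

- If $t+1$ is not a pin, let $n_t$ be the smaller of $n$ and the distance from $t+1$ to the next pin. The contribution is $\delta_t/(n_th)$ on $[(t+1)h,(t+1+n_t)h)$.
- If $t+1$ is a pin, the contribution is $e_s$ during step $t$, plus $2r_t/h$ during the second half of that step.

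Distances are infinite when there is no later pin. In both cases the contribution integrates to $\delta_t$. Let

$$Y_s=X_0+\int_0^s\big(\rho_u-\nabla U(\bar X_u)\big)\,du+\sqrt2\,B_s .$$

Every contribution from a step before a pin is complete by that pin. Hence $Y_{t_lh}=X_{t_l}$ for each $l$.

Fix $s$ in step $j$, and let $\ell_j\ge1$ be the distance from $j$ to the first pin after $j$. The difference $\bar X_s-Y_s$ is a combination of $\delta_{j-n},\dots,\delta_{j-1}$ with deterministic coefficients in $[0,1]$, plus a term from step $j$ of mean square at most $Ch\eta_j$. By (13),

$$\mathbb E|\bar X_s-Y_s|^2\le C\eta_j. \tag{14}$$

An earlier step $t=j-i$ contributes to $\rho_s$ only if $1\le i\le n$, and in that case $n_t=\min\{n,\ell_j+i-1\}$. The sum of $n_t^{-2}$ over these steps is at most $1/n+(2/\ell_j)\mathbf 1\{\ell_j\le n\}$. Step $j$ itself contributes only when $\ell_j=1$, with mean square at most $C\eta_j/h$.

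We can therefore write $dY=(-\nabla U(Y)+\chi_s)\,ds+\sqrt2\,dB$, where $\chi_s=\rho_s+\nabla U(Y_s)-\nabla U(\bar X_s)$. By (13) and (14),

$$\mathbb E|\chi_s|^2\le C\eta_j\Big(1+\frac{\mathbf 1\{\ell_j\le n\}}{h\ell_j}\Big). \tag{15}$$

*Entropy.* We now condition on $I$ and write $H(s)=\mathrm{KL}(\operatorname{Law}(Y_s\mid I)\|\pi)$. For $s<s'$, let $Q=\int_s^{s'}\mathbb E[|\chi_u|^2\mid I]\,du$. By Girsanov's inequality [18], the law of $Y$ on $[s,s']$ given $Y_s$ has mean relative entropy at most $Q/4$ with respect to the diffusion started at $Y_s$.

Let $\phi$ be bounded and let $q=1+e^{2\alpha(s'-s)}$. Two applications of the Donsker–Varadhan inequality give

$$\tfrac12\mathbb E[\phi(Y_{s'})\mid I]\le\frac Q4+\mathbb E\big[\log P_{s'-s}e^{\phi/2}(Y_s)\,\big|\,I\big]\le\frac Q4+\frac{H(s)}q+\log\|P_{s'-s}e^{\phi/2}\|_{L^q(\pi)} .$$

By Gross's theorem [17], $P_{s'-s}$ is a contraction from $L^2(\pi)$ to $L^q(\pi)$. The last term is therefore at most $\frac12\log\pi(e^\phi)$. Taking the supremum over $\phi$ and using $2/q\le e^{-\alpha(s'-s)}$, we obtain $H(s')\le e^{-\alpha(s'-s)}H(s)+Q/2$. Iterating over finer and finer partitions gives

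$$H(s)\le e^{-\alpha s}H(0)+\frac12\int_0^se^{-\alpha(s-u)}\,\mathbb E[|\chi_u|^2\mid I]\,du. \tag{16}$$

Here $H(0)\le C$ by [A1] and [A2].

By the chain rule, the relative entropy in the lemma is at most $H(t_1h)+\frac14\int_{t_1h}^{t_kh}\mathbb E[|\chi_u|^2\mid I]\,du$. Take expectations and apply (15) and (16). The first term in (15) contributes at most $C\eta_{t_1}$. The second contributes a harmonic sum, at most $C\eta_{t_1}\log\frac1h$, for each pin. Since $h\log\frac1h\le1$, the entropy bound follows.

For the Wasserstein bound, use the construction with no pins. Then (15) and (16) give $\mathbb EH(Th)\le C(e^{-\alpha Th/2}+\eta)$. The log-Sobolev inequality implies $W_2^2(\cdot,\pi)\le\frac2\alpha\mathrm{KL}(\cdot\|\pi)$ [17]. Combining this with (14) completes the proof. $\square$

**Lemma 3.** *If $V$ is centered and $Z$ is an independent standard Gaussian vector, then $W_2^2(\operatorname{Law}(V+Z),\operatorname{Law}(Z))\le4\,\mathbb E|V|^4$.*

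*Proof.* Let $Y_s=sV+B_s$, with $B$ an independent Brownian motion, and let $M_s=\mathbb E[V\mid Y_u,\,u\le s]$. The innovation process $Y_s-\int_0^sM_u\,du$ is a Brownian motion, and $M$ is a martingale. The squared distance is therefore at most $a=\mathbb E|M_1|^2$.

Since $Y_1$ is sufficient for $V$, we can write $M_1=\Phi(Y_1)$. Define $\bar\Phi(x)=\mathbb E\,\Phi(x+Z)$ and $\Psi(x)=\mathbb E|\Phi(x+Z)|^2$, so that $\mathbb E\Psi(V)=a$. For an independent copy $V'$ of $V$, centering gives

$$a=\mathbb E[V\cdot\bar\Phi(V)]=\tfrac12\,\mathbb E\big[(V-V')\cdot(\bar\Phi(V)-\bar\Phi(V'))\big].$$

The densities $\varphi_x$ of $x+Z$ satisfy $\int(\sqrt{\varphi_x}-\sqrt{\varphi_{x'}})^2\le|x-x'|^2/4$. By Cauchy–Schwarz,

$$|\bar\Phi(x)-\bar\Phi(x')|\le\tfrac12|x-x'|\sqrt{2\Psi(x)+2\Psi(x')}.$$

A second application of Cauchy–Schwarz gives $a\le\frac12(\mathbb E|V-V'|^4)^{1/2}\sqrt a$. Hence $a\le\frac14\mathbb E|V-V'|^4\le4\,\mathbb E|V|^4$. $\square$
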